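# A Short Proof of the OFL-UD² Convergence Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of the OFL-UD² paper bounds the training error of federated learning along a given schedule of Points of Interest (PoIs). We derive it from one inequality for a single local gradient step, followed by averaging. The hypotheses are those used in the original proof: smooth and strongly convex losses, unbiased stochastic gradients with bounded variance, and a gradient bound at the local iterates and at the global optimum. The shorter argument also gives a stronger estimate. It contracts at every local step, has an error coefficient linear in the number of local steps, and discounts earlier rounds. An example shows that the gradient bound at the optimum, which the original proof uses implicitly, cannot be dropped.**

***Index Terms*—Federated Learning, Convergence Analysis, Strong Convexity, Dissipativity**

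## I. INTRODUCTION

In the OFL-UD² framework [1], Unmanned Aerial Vehicles (UAVs) gather data from a changing set of PoIs and train a shared model by Federated Learning (FL). Theorem 1 of [1] bounds the final training error in terms of the visited PoIs, and the scheduling algorithm is built on it. This theorem is our subject. The regret bound of [1] is a separate result that we do not treat.

The original proof analyzes a whole round of $K$ local steps at once. It pairs every gradient of the round with the error at the start of the round, although only the first gradient was computed there. The first step and the other $K-1$ steps therefore need different arguments, and the squared displacement of the round needs a third.

We pair each gradient with the error at the point where it was computed. Every local step then shrinks the mean squared distance to the global optimum, up to an additive term, and averaging the local models preserves this estimate. The contributions are as follows:

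- We prove the convergence bound of [1], with its constants and its full range of learning rates, under the hypotheses its proof uses (Assumptions 1–4 below). The complete proof is Appendix A and relies on no cited result.
- The same proof gives $KR$ contractions in $R$ rounds instead of $R$, an error coefficient linear in $K$ instead of quadratic, and a geometrically discounted error sum.
- We show that the bound of [1] can fail if gradients are bounded only at the computed iterates. This settles how its gradient assumption must be stated.

## II. RELATED WORKS

Two lines of work are relevant.

**Convergence of federated averaging:** The training rule is FedAvg [2]. Cho et al. [3] analyze it under biased client selection and obtain a bound with a non-vanishing bias term. Malinovskiy et al. [4] and Mangold et al. [5] use the fact that local updates are contractive. For fixed losses and exact gradients, [5] obtains one contraction per local step towards the fixed point of the algorithm, and then estimates the distance from that point to the optimum. Here the losses change between rounds, so we measure distance to the optimum directly.

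**Moment bounds from dissipativity:** An inequality of the form $\langle w-w^*,\nabla f(w)\rangle\ge a\|w-w^*\|^2-b$ is a standard tool for bounding stochastic gradient iterates. See Raginsky et al. [6] and Wang and Johansson [7]. The closest federated precedent we know is Deng et al. [8], who use a uniform second-moment bound on local iterates as an auxiliary step in analyzing federated Langevin dynamics.

Neither the dissipativity argument nor the idea of passing a contraction through an average is ours. Our observation is that this elementary stability estimate already implies the whole theorem of [1], with better constants.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Overview

We use the model analyzed in Appendix A of [1]. Fix an initial model $w_0\in\mathbb R^d$, integers $R,K\ge1$, and learning rates $\eta_1,\dots,\eta_R>0$. A given schedule selects a set $\mathcal P_r$ of $M_0$ PoIs in round $r$. The data of PoI $m$ in that round define a differentiable loss $F_{r,m}:\mathbb R^d\to\mathbb R$. The schedule and the losses are held fixed, and expectations are over the stochastic gradients $g^k_{r,m}$.

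For $m\in\mathcal P_r$ and $0\le k<K$, training proceeds by

$$
w^0_{r,m}=w_{r-1},\qquad
w^{k+1}_{r,m}=w^k_{r,m}-\eta_r g^k_{r,m},\qquad
w_r=\frac1{M_0}\sum_{m\in\mathcal P_r}w^K_{r,m}. \tag{1}
$$

Remark 1 covers UAVs that pool several PoIs before training.

### B. Problem Formulation

The global loss and its minimizer are

$$
F=\frac1{RM_0}\sum_{r=1}^R\sum_{m\in\mathcal P_r}F_{r,m},\qquad
w^*=\arg\min_w F(w). \tag{2}
$$

The task is to bound $\mathbb E[F(w_R)]-F(w^*)$.

## IV. CONVERGENCE AND ANALYSIS

The following assumptions are imposed for all $r$, all $m\in\mathcal P_r$, and $0\le k<K$.

**Assumption 1 (Smoothness).** For all $v,w$,
$$F_{r,m}(v)\le F_{r,m}(w)+\langle\nabla F_{r,m}(w),v-w\rangle+\tfrac L2\|v-w\|^2.$$

**Assumption 2 (Strong convexity).** For a common $\nu>0$ and all $v,w$,
$$F_{r,m}(v)\ge F_{r,m}(w)+\langle\nabla F_{r,m}(w),v-w\rangle+\tfrac \nu2\|v-w\|^2.$$

**Assumption 3 (Gradient noise).**
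$$\mathbb E[g^k_{r,m}\mid w^k_{r,m}]=\nabla F_{r,m}(w^k_{r,m}),\qquad
\mathbb E\|g^k_{r,m}-\nabla F_{r,m}(w^k_{r,m})\|^2\le\sigma_m^2.$$

**Assumption 4 (Gradient bound).**
$$\text{(a) }\ \mathbb E\|\nabla F_{r,m}(w^k_{r,m})\|^2\le G_m^2,\qquad
\text{(b) }\ \|\nabla F_{r,m}(w^*)\|^2\le G_m^2.$$

These are the four assumptions on the losses in [1], numbered 2–5 there and cited in its theorem as 1–4. Only part (a) of the gradient bound is displayed in [1], but its proof applies part (b) to pass from its Eq. (27) to its Eq. (28). We read the undefined $\mu$ in its learning-rate condition as $\nu$.

Write
$$\bar\eta=\min_r\eta_r,\qquad \tilde\eta=\max_r\eta_r,\qquad \Phi_m=G_m^2+\sigma_m^2,\qquad \rho=\max\{0,\,1-\nu\bar\eta\},$$
with the convention $0^0=1$.

**Theorem 1.** *Under Assumptions 1–4, the iterates (1) satisfy*

$$
\mathbb E[F(w_R)]-F(w^*)\le \frac L2\rho^{KR}\|w_0-w^*\|^2
+\frac{L\beta_0}{2M_0\nu}\sum_{r=1}^R\rho^{K(R-r)}\sum_{m\in\mathcal P_r}\Phi_m, \tag{3}
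$$

*where $\beta_0=\tilde\eta K(\nu\tilde\eta+1)$. In particular, if $\bar\eta\le2/\nu$, then*

$$
\mathbb E[F(w_R)]-F(w^*)\le \frac L2\Big(1-\frac{\nu\bar\eta}2\Big)^{R}\|w_0-w^*\|^2
+\frac{L\beta_1}{2M_0\nu}\sum_{r=1}^R\sum_{m\in\mathcal P_r}\Phi_m, \tag{4}
$$

*where $\beta_1=\tilde\eta[\nu\tilde\eta K^2+2(K-1)^2+1]$.*

Inequality (4) is Theorem 1 of [1]. Its error term accumulates over all rounds, whereas the error term of (3) is at most $L\beta_0\max_m\Phi_m/[2\nu(1-\rho^K)]$. Neither bound asserts that the error tends to zero.

The proof in [1] requires three separate estimates:

- The squared displacement $A_1$ is bounded by Cauchy–Schwarz over all $KM_0$ gradients of the round.
- The first-step cross term $B_1$ is bounded through the minimum values of the local losses and the Polyak–Łojasiewicz inequality.
- The remaining cross term $B_2$ is bounded by Cauchy–Schwarz and AM–GM, which uses up half of the contraction gained from $B_1$.

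None of these terms arises in our proof. One completed square handles all local steps alike, and no estimate of client drift is needed. The quadratic dependence on $K$ disappears because it came from $A_1$ and $B_2$.

A strongly convex function cannot have bounded gradient on all of $\mathbb R^d$ (see, e.g., [9]), so the points at which Assumption 4 is imposed matter. The next result shows that no proof of (4) can simply omit part (b).

**Proposition 1.** *There is an instance with $\bar\eta\le2/\nu$ that satisfies Assumptions 1–3 and 4(a) and violates (4).*

## V. CONCLUSION

Under the hypotheses used in its original proof, the OFL-UD² convergence bound follows from a single-step inequality and convexity of the squared norm. Following the local steps one at a time removes the decomposition of each round and improves the dependence on both $K$ and $R$.

## APPENDIX

### A. Proof of Theorem 1

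Consider any local step. Abbreviate $f=F_{r,m}$, $w=w^k_{r,m}$, $g=g^k_{r,m}$ and $x=w-w^*$. Adding Assumption 2 for the pairs $(w,w^*)$ and $(w^*,w)$ gives the first inequality in

$$
2\langle x,\nabla f(w)\rangle\ \ge\ 2\nu\|x\|^2+2\langle x,\nabla f(w^*)\rangle\ \ge\ \nu\|x\|^2-\frac{G_m^2}{\nu}. \tag{5}
$$

The second follows from $\|\nu x+\nabla f(w^*)\|^2\ge0$ and Assumption 4(b).

By Assumptions 3 and 4(a), $\mathbb E\|g\|^2=\mathbb E\|\nabla f(w)\|^2+\mathbb E\|g-\nabla f(w)\|^2\le\Phi_m$. Unbiasedness and (5) now give

$$
\begin{aligned}
\mathbb E\|w^{k+1}_{r,m}-w^*\|^2
&=\mathbb E\|x\|^2-2\eta_r\,\mathbb E\langle x,\nabla f(w)\rangle+\eta_r^2\,\mathbb E\|g\|^2\\
&\le(1-\nu\eta_r)\,\mathbb E\|x\|^2+\Big(\frac{\eta_r}{\nu}+\eta_r^2\Big)\Phi_m\\
&\le\rho\,\mathbb E\|w^k_{r,m}-w^*\|^2+\frac{\beta_0}{K\nu}\Phi_m .
\end{aligned} \tag{6}
$$

Use convexity of $\|\cdot\|^2$, and then apply (6) $K$ times, noting that $0\le\rho\le1$:

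$$
\mathbb E\|w_r-w^*\|^2
\le\frac1{M_0}\sum_{m\in\mathcal P_r}\mathbb E\|w^K_{r,m}-w^*\|^2
\le\rho^K\,\mathbb E\|w_{r-1}-w^*\|^2+\frac{\beta_0}{M_0\nu}\sum_{m\in\mathcal P_r}\Phi_m. \tag{7}
$$

Since $F$ inherits Assumption 1 and $\nabla F(w^*)=0$, we have $F(w_R)-F(w^*)\le\frac L2\|w_R-w^*\|^2$. Iterating (7) over $r=1,\dots,R$ proves (3).

If $\bar\eta\le2/\nu$, then $\rho^K\le\rho\le1-\nu\bar\eta/2\le 1$. Also $\beta_0\le\beta_1$, because $K\le K^2$ and $K\le2(K-1)^2+1$ for integers $K\ge1$. Thus (3) implies (4). ∎

**Remark 1 (Pooled data).** Suppose the UAVs partition $\mathcal P_r$, and UAV $n$ has aggregation weight $p_{r,n}\ge0$, where $\sum_n p_{r,n}=1$. Let it train on a convex combination $\sum_m\theta_{r,m}F_{r,m}$ of the losses of its PoIs, using the same combination of their stochastic gradients. Impose Assumptions 3 and 4(a) at its iterates.

Averaging (5) and using convexity for the second moment gives (6) with $\sum_m\theta_{r,m}\Phi_m$ in place of $\Phi_m$. The rest of the proof is unchanged. Hence Theorem 1 holds with the weight $1/M_0$ of PoI $m$ replaced by $p_{r,n}\theta_{r,m}$ in (2)–(4).

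### B. Proof of Proposition 1

Take $d=K=1$, $R=11$, $w_0=0$, $\eta_r=1$, any $M_0$, and exact gradients of

$$F_{r,m}(w)=\tfrac12(w-r)^2 .$$

This is compatible with the stationary data distributions assumed in [1]: in round $r$, visit new PoIs that always produce the sample $r$.

We have $w_r=r$, and the local gradient equals $-1$ before each step and $0$ after it. Assumptions 1–3 and 4(a) therefore hold with $L=\nu=G_m=1$ and $\sigma_m=0$. The minimizer of $F$ is $w^*=6$, so the left side of (4) is $\frac12(11-6)^2=12.5$. Since $\beta_1=2$, the right side is $18\cdot2^{-11}+11<12$. ∎
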